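\documentclass{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{On the Sharp Variance Constant for Longest Common Subsequences With an Omitted Letter Over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $LC_n$ be the length of the longest common subsequences of two independent words with $n$ i.i.d.\ letters each. One word is uniform on $m$ letters. The other uses an extra letter with probability $p$ and is otherwise uniform. Houdr\'e and Liu proved that $\Var LC_n\ge C(p,m)n$ for $0<p<1$. We find the best asymptotic constant for large alphabets: for fixed $0<p<1$, the lower and upper limits of $\Var LC_n/n$, as $n\to\infty$, are both $(1+o(1))p/m$ as $m\to\infty$. The main step concerns two uniform words, for which we lower the upper bound on the limiting variance per letter from $O(m^{-1/2})$ to $m^{-3/2+o(1)}$.
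\end{abstract}

\section{Introduction and Statement of Results}

Take two independent sequences $\bm X=(X_i)_{i\ge1}$ and $\bm Y=(Y_j)_{j\ge1}$ of i.i.d.\ letters, and write $LC_n$ for the length of the longest common subsequences of $X_1\cdots X_n$ and $Y_1\cdots Y_n$. When both sequences are uniform on $m$ letters, $\E LC_n/n$ converges to a constant $\gamma_m^*$, by a theorem of Chv\'atal and Sankoff \cite{CS}. Kiwi, Loebl and Matou\v{s}ek \cite{KLM} proved that $\sqrt m\,\gamma_m^*\to2$. We look for a counterpart of this limit for the variance.

Steele \cite{Steele} showed that $\Var LC_n\le n$. Lower bounds of the same order were obtained by Lember and Matzinger \cite{LM} for strongly biased binary words, and by Bonetto and Matzinger \cite{BM} for a binary word against a ternary one. Houdr\'e and Liu \cite{HL} extended the latter result to the following model, which is the subject of this paper. The sequence $\bm Y$ is uniform on $\mathcal A_m=\{\alpha_1,\dots,\alpha_m\}$, and
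\[
\bbP(X_1=\alpha_{m+1})=p,\qquad \bbP(X_1=\alpha_i)=\frac{1-p}{m},\quad 1\le i\le m.
\]
They proved that $\Var LC_n\ge C(p,m)n$ for $0<p<1$. Their explicit constant for large $n$ is of order $p(1-p)m^{-16}$, up to logarithmic factors. Deslandes and Houdr\'e \cite[Section 4.3]{DH} later gave another proof of a linear lower bound.

An easy argument limits how much this constant can be raised. Deleting one letter lowers $LC_n$ by $0$ or $1$, and at most $2LC_n$ of the possible deletions lower it. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:easy}
\Var LC_n\le 2\E LC_n\le 2\gamma_m^*n=(4+o(1))\frac n{\sqrt m}.
\end{equation}
The same order follows from Talagrand's inequality, as used in \cite{KLM}. We know of no earlier bound of smaller order in $m$, even for $p=0$. Our main result closes the gap between the two sides. Let $N$ be the number of occurrences of $\alpha_{m+1}$ in $X_1\cdots X_n$.

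\begin{theorem}\label{thm:main}
Let $0\le p_0<1$ and $\epsilon>0$. There is $m_0=m_0(p_0,\epsilon)$ such that, for all $m\ge m_0$ and $0\le p\le p_0$,
\begin{equation}\label{eq:main}
(1-\epsilon)\frac pm\le\liminf_{n\to\infty}\frac{\Var LC_n}{n}
\le\limsup_{n\to\infty}\frac{\Var LC_n}{n}\le(1+\epsilon)\frac pm+m^{-3/2+\epsilon},
\end{equation}
and
\begin{equation}\label{eq:cond}
\limsup_{n\to\infty}\frac{\E\Var(LC_n\mid N)}{n}\le m^{-3/2+\epsilon}.
\end{equation}
\end{theorem}

For fixed $0<p<1$ and large $m$, the constant of \cite{HL} can thus be raised to $(1-o(1))p/m$ for all large $n$, and cannot be raised beyond $(1+o(1))p/m$. In this regime the single statistic $N$ accounts for all but a vanishing fraction of the variance. For $p=0$, the theorem improves \eqref{eq:easy} by a factor $m^{1-o(1)}$ for large $n$.

\section{Proof of Theorem~\ref{thm:main}}

As in \cite{BM,HL}, we condition on $N$. Let $\bm Z$ be an i.i.d.\ uniform sequence on $\mathcal A_m$, independent of $\bm Y$. For integer intervals $I$ and $J$, let $L(I,J)$ be the length of the longest common subsequences of $Z_I$ and $Y_J$. Put $L(k,n)=L([1,k],[1,n])$ and $\mu(k,n)=\E L(k,n)$. Given $N=n-k$, the variable $LC_n$ has the law of $L(k,n)$.

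We call the positions of $\bm Z$ \emph{rows} and those of $\bm Y$ \emph{columns}. A \emph{match} is a pair $(i,j)$ with $Z_i=Y_j$. An \emph{alignment} is a sequence of matches, strictly increasing in both coordinates. A \emph{path} is a lattice path with steps $(1,0)$ and $(0,1)$, and with diagonal steps $(i-1,j-1)\to(i,j)$ allowed at matches. Its \emph{score} is its number of diagonal steps. Thus $L(k,n)$ is the largest score of a path from $(0,0)$ to $(k,n)$.

Our first lemma is the averaged form of the standard path-crossing inequality; see, e.g., \cite{Tiskin}.

\begin{lemma}\label{lem:concave}
For every $n$, the sequence $k\mapsto\mu(k,n)$ is concave.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $J=[1,n]$. By planarity, an optimal path from $(0,0)$ to $(k+1,n)$ and an optimal path from $(1,0)$ to $(k,n)$ have a common vertex. Exchanging their tails gives
\[
L([1,k+1],J)+L([2,k],J)\le L([1,k],J)+L([2,k+1],J).
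\]
Now take expectations.
\end{proof}

By superadditivity, $G(t)=\lim_n\mu(\lfloor tn\rfloor,n)/n$ exists for $t\ge0$. It is concave and non-decreasing, and $\mu(k,n)=\mu(n,k)\le nG(k/n)$. We need the following rectangular version of the theorem of \cite{KLM}, which is proved in Section~\ref{sec:mean}.

\begin{lemma}\label{lem:mean}
For every $\eta>0$ there is $C$ such that, if $m\ge C$, $rs\ge Cm$ and $m^{-1/2}\le r/s\le m^{1/2}$, then
\[
\bigl|\mu(r,s)-2\sqrt{rs/m}\bigr|\le\eta\sqrt{rs/m}.
\]
\end{lemma}

Since $G$ is concave, it follows that, as $m\to\infty$,
\begin{equation}\label{eq:G}
\sqrt m\,G(t)\to2\sqrt t,\qquad \sqrt m\,G'_\pm(t)\to 1/\sqrt t,
\end{equation}
uniformly on compact subsets of $(0,\infty)$. Here $G'_\pm$ are the one-sided derivatives.

Most of the work lies in the next result, to which Section~\ref{sec:unif} is devoted.

\begin{theorem}\label{thm:unif}
Let $\Lambda\ge1$ and $\epsilon>0$. There is $m_0=m_0(\Lambda,\epsilon)$ such that, for all $m\ge m_0$ and every integer sequence with $k_n/n\to q\in[1/\Lambda,\Lambda]$,
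\[
\limsup_{n\to\infty}\frac{\Var L(k_n,n)}n\le m^{-3/2+\epsilon}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q=1-p$ and $\Lambda=1/(1-p_0)$. We have
\begin{equation}\label{eq:total}
\Var LC_n=\Var\mu(n-N,n)+\E\Var(LC_n\mid N).
\end{equation}
Outside an event of probability at most $2\exp(-2n^{1/3})$, the variable $n-N$ belongs to $W_n=\{k:|k-qn|\le n^{2/3}\}$. Theorem~\ref{thm:unif}, applied to the $k_n\in W_n$ maximizing $\Var L(k,n)$, gives \eqref{eq:cond}.

By Lemma~\ref{lem:concave}, the increment $\mu(k+1,n)-\mu(k,n)$ lies between the slopes of the chords over $[k,k+\lfloor\delta n\rfloor]$ and $[k-\lfloor\delta n\rfloor,k]$. Letting $n\to\infty$ and then $\delta\to0$, we get
\[
G'_+(q)-o(1)\le\mu(k+1,n)-\mu(k,n)\le G'_-(q)+o(1),
\]
uniformly in $k\in W_n$. Writing the variance as half the mean squared difference of two independent copies, we deduce that
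\begin{equation}\label{eq:between}
pq\,G'_+(q)^2-o(1)\le\frac{\Var\mu(n-N,n)}n\le pq\,G'_-(q)^2+o(1).
\end{equation}
By \eqref{eq:G}, $mq\,G'_\pm(q)^2\to1$ uniformly in $q\in[1/\Lambda,1]$. Together with \eqref{eq:total} and \eqref{eq:cond}, this proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:unif}}\label{sec:unif}

A row or column is \emph{pivotal} if every optimal alignment uses it, that is, if deleting it lowers the optimal length. A match is \emph{forced} if every optimal alignment contains it.

We compare $\omega=(\bm Z,\bm Y)$ with a noisy copy $\omega'=(\bm Z',\bm Y')$. Each row and each column belongs to a set $K$ independently with probability
\[
\rho=1-m^{-2}.
\]
The letters at positions in $K$ are kept, and the others are resampled independently. Primes denote objects computed from $\omega'$. For a position $v$, put
\begin{equation}\label{eq:xi}
\xi_v=\frac{\bm 1_{v\in K}}{\rho}-\frac{\bm 1_{v\notin K}}{1-\rho}.
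\end{equation}
Note that $\E\xi_v=0$ and $\xi_v\le2$.

The variance will be bounded by the expected sum of $\xi_v$ over the positions pivotal for both copies. In a block of rows which the two copies align with disjoint sets of columns, at most a fraction $m^{-1+o(1)}$ of the rows are pivotal for both. Moreover, their signs cancel, which gains a further factor $m^{-1/2+o(1)}$. This is shown in Section~\ref{sec:block}. In Section~\ref{sec:long} we show that these estimates apply to almost all blocks of two long words.

We use one concentration inequality. For a finite set $R$ of pairs $(i,j)$, let $L_R$ be the largest length of an alignment contained in $R$. As noted before \eqref{eq:easy}, the decrements of $L_R$ under single deletions lie in $[0,1]$ and sum to at most $2L_R$. The inequality of McDiarmid and Reed \cite{MR} for such self-bounding functions gives
\begin{equation}\label{eq:conc}
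\bbP(|L_R-\E L_R|\ge x)\le2\exp\Bigl(-\frac{x^2}{4(\E L_R+x)}\Bigr),\qquad x>0.
\end{equation}

\subsection{Words of length of order $m^9$}\label{sec:block}

Put $b=m^9$. An integer is \emph{admissible} if it lies in $[b/(2\Lambda),2\Lambda b]$, and an interval is admissible if its length is. In this subsection $m\to\infty$.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for each $A$, its probability is at least $1-m^{-A}$ for large $m$, uniformly in the lengths and intervals involved. This property survives intersections of polynomially many events. We write $U\prec\lambda$ if, for every $\epsilon>0$, $U\le m^\epsilon\lambda$ w.o.p. An interval is \emph{short} if it has at most $\lceil\sqrt m\rceil$ elements.

\begin{lemma}\label{lem:repeat}
Fix $\epsilon>0$ and a set of at most $m^{10}$ columns. W.o.p., for every $R$ and every union $V$ of $R$ short intervals inside this set, at most $R^2m^\epsilon$ positions of $V$ carry a letter which occurs more than once in $Y_V$.
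\end{lemma}

\begin{proof}
Let $V$ be a union of two short intervals. The number of its positions whose letter occurs earlier in $V$ is dominated by a binomial variable with parameters $|V|$ and $|V|/m$, whose mean is bounded. So this number is at most $m^\epsilon/2$ w.o.p., simultaneously for all pairs of short intervals. The positions carrying a repeated letter are at most twice as many. Now sum over pairs among the $R$ intervals.
\end{proof}

For words of lengths $k$ and $\ell$, write $L=L(k,\ell)$. Let $\Gamma_d$ be the set of points visited by paths from $(0,0)$ to $(k,\ell)$ of score at least $L-d$:
\[
\Gamma_d=\bigl\{(i,j):L((0,i],(0,j])+L((i,k],(j,\ell])\ge L-d\bigr\}.
\]
Changing one letter changes each side of this inequality by at most $1$. Hence
\begin{equation}\label{eq:stable}
\text{a point of $\Gamma_0$ still belongs to $\Gamma_{2r}$ after $r$ letters are changed.}
\end{equation}

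\begin{lemma}\label{lem:thin}
Fix an integer $d\ge0$ and $\epsilon>0$, and let $k,\ell$ be admissible. W.o.p., each of the sets $\{j:(i,j)\in\Gamma_d\}$ and $\{i:(i,j)\in\Gamma_d\}$ is covered by at most $m^\epsilon$ short intervals.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the first family of sets. Put $\delta=\min(\epsilon,1/10)/(2d+12)$, and call a path \emph{good} if its score is at least $L-d$.

\emph{Step 1: good paths have moderate slopes.}
In generation $g$, cut the rows at the points $\lfloor tk/2^g\rfloor$, $0\le t\le2^g$. Stop at the last generation with $k/2^g\ge m^{1/2+3\delta}$, so that $g\le9\log_2m$. Cut a good path where it first reaches each interior cut row. Every dyadic interval $I$ then receives an interval $J$ of columns, and the corresponding piece of the path has score at least $L(I,J)-d$.

Fix a small $\eta>0$. By Lemma~\ref{lem:mean} and \eqref{eq:conc}, w.o.p.
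\begin{equation}\label{eq:allrect}
\bigl|L(I,J)-2\sqrt{|I||J|/m}\bigr|\le\eta\sqrt{|I||J|/m}
\end{equation}
for all subrectangles with $|I||J|\ge m^{1+\delta}$ and $m^{-1/2}\le|J|/|I|\le m^{1/2}$. We work on this event.

Consider a piece, not in the last generation, with $m^{-\delta}\le|J|/|I|\le m^\delta$. Let its two children have $x|J|$ and $(1-x)|J|$ columns. Enlarge each child, if necessary, to $\lceil\eta|J|\rceil$ columns. Applying \eqref{eq:allrect} to the three rectangles gives
\[
2-\eta\le(2+\eta)\Bigl(\sqrt{(x+\eta)/2}+\sqrt{(1-x+\eta)/2}\Bigr)+o(1).
\]
The function $\sqrt{x/2}+\sqrt{(1-x)/2}$ attains its maximum $1$ only at $x=1/2$. So, if $\eta=\eta(\delta)$ is small and $m$ is large, the ratio $|J|/|I|$ changes by a factor of at most $2^{\delta/10}$ from parent to child. The initial ratio is bounded above and below, and $(2^{\delta/10})^{9\log_2m}=m^{0.9\delta}$. By induction, every last-generation piece of every good path satisfies
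\begin{equation}\label{eq:piece}
\tfrac12m^{1/2+3\delta}\le|I|\le3m^{1/2+3\delta},\qquad m^{-\delta}\le|J|/|I|\le m^\delta.
\end{equation}
By \eqref{eq:allrect}, it has at least $h=\lceil\sqrt{|I||J|/m}\,\rceil\ge m^{2\delta}$ matches.

\emph{Step 2: each piece skips a large square.}
Fix a rectangle satisfying \eqref{eq:piece}. We count its alignments of length $h$ in which each of the $h-1$ increments is small in some coordinate. Here small means at most $|I|/(100h)$ for rows, and at most $|J|/(100h)$ for columns. The number of row sequences with $a$ prescribed small increments is at most
\[
\Bigl(\frac{|I|}{100h}\Bigr)^a\frac{|I|^{h-a}}{(h-a)!}\le100^{-a}\Bigl(\frac{e|I|}h\Bigr)^h,
\]
and similarly for columns. A given pair of sequences forms an alignment with probability $m^{-h}$. The expected count is therefore at most
\[
2^{h-1}100^{-(h-1)}\Bigl(\frac{e^2|I||J|}{mh^2}\Bigr)^h\le50\Bigl(\frac{e^2}{50}\Bigr)^h.
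\]
So, w.o.p., every last-generation piece of every good path has two consecutive matches which differ by at least $m^{1/2-\delta/2}/200$ in both coordinates.

Put $w=\lfloor m^{1/2-\delta}\rfloor$. Let $T$ and $V$ range over the row and column intervals of the form $(tw,(t+1)w]$, with $t$ an integer. Let $S(T,V)$ be the optimal length for the two prefixes preceding $T$ and $V$, plus the optimal length for the two suffixes following them. Call $T\times V$ \emph{free} if $S(T,V)\ge L-d$. One of these squares fits strictly between the two consecutive matches just found. Hence the rectangle of each piece contains a free square.

\emph{Step 3: there are few free squares.}
Fix $T$ and put $R=\lceil m^{(2d+3)\delta}\rceil$. We claim that w.o.p.\ fewer than $R$ squares $T\times V$ are free. Condition on the letters of $\bm Z$ outside $T$, and on a word $\bm Y$ satisfying Lemma~\ref{lem:repeat} with exponent $\delta$. This determines all the $S(T,V)$. Let $V_1,\dots,V_R$ have the largest values. If at least $R$ squares are free, then these ones are. Since $L\ge S(T,V_r)+L(T,V_r)$, we then have
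\begin{equation}\label{eq:allsmall}
L(T,V_r)\le d\quad\text{for all }r\le R.
\end{equation}

We have $R^2m^\delta\le w/2$. So each $V_r$ has at least $w/2$ positions whose letters occur only once in $V_1\cup\dots\cup V_R$. From these positions form $d+1$ successive groups of size $w'=\lfloor w/(2d+2)\rfloor$. Form also $d+1$ successive groups of size $w'$ in $T$. Let $E_{r,a}$ be the event that the $a$-th groups of $T$ and of $V_r$ have a letter in common. Its conditional probability is
\[
1-(1-w'/m)^{w'}\ge c\,m^{-2\delta},\qquad c=c(d)>0.
\]
If $E_{r,1},\dots,E_{r,d+1}$ all occur, then $L(T,V_r)\ge d+1$. Each $E_{r,a}$ says that a cell count is positive, in one of $d+1$ independent multinomial samples, and the cells are distinct. Such counts are negatively associated \cite{JP}, so decreasing events depending on disjoint sets of cells have joint probability at most the product of their probabilities. Thus \eqref{eq:allsmall} has conditional probability at most
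\[
\bigl(1-(c\,m^{-2\delta})^{d+1}\bigr)^R\le\exp(-c^{d+1}m^\delta).
\]
This proves the claim, simultaneously for all $T$.

To conclude, fix $i$. A point $(i,j)\in\Gamma_d$ lies on a last-generation piece of a good path, and there are at most two choices for the row interval of that piece. By Step 2 and \eqref{eq:piece}, $j$ is within $3m^{1/2+4\delta}$ of some $V$ with $T\times V$ free, where $T$ is one of $O(m^{4\delta})$ intervals. So $O(m^{8\delta}R)\le m^\epsilon$ short intervals cover all such $j$.
\end{proof}

The next lemma counts the letters which fall in small sets, when these sets depend on the letters themselves.

\begin{lemma}\label{lem:count}
Let $W=(W_v)$ be a uniform word of length at most $m^{10}$. Let $C_v^d(W)\subset\mathcal A_m$ depend on $W$ and on further data independent of $W$. Assume that $C_v^0(W)\subset C_v^{2r}(\tilde W)$ whenever $W$ and $\tilde W$ differ in at most $r$ places. If $\lambda\ge1$ is deterministic and $\sum_v|C_v^d|/m\prec\lambda$ for each fixed $d$, then
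\[
Q:=\#\{v:W_v\in C^0_v(W)\}\prec\lambda.
\]
\end{lemma}

\begin{proof}
Take distinct $v_1,\dots,v_r$, and obtain $\tilde W$ by resampling these positions. The original letters at these positions are independent of $\tilde W$ and of the further data. Hence
\[
\bbP\bigl(W_{v_a}\in C^0_{v_a}(W)\text{ for all }a\le r\bigr)\le\E\prod_{a\le r}\frac{|C^{2r}_{v_a}(\tilde W)|}m=\E\prod_{a\le r}\frac{|C^{2r}_{v_a}(W)|}m.
\]
Summing over the tuples, we get, for fixed $r,\epsilon$ and large $m$,
\[
\E\bigl[Q(Q-1)\cdots(Q-r+1)\bigr]\le\E\Bigl(\sum_v|C_v^{2r}|/m\Bigr)^r\le2(m^\epsilon\lambda)^r.
\]
Markov's inequality gives $\bbP(Q\ge m^{3\epsilon}\lambda)\le2m^{-\epsilon r}$, and $r$ is arbitrary.
\end{proof}

Let $B$ be an interval of $b$ rows. For the words $Z_B$ and $Y_J$, let $P(B,J)$ be the set of pivotal rows, and let $F(B,J)\subset P(B,J)$ be the set of rows of the forced matches. Let $D(B,J_1,J_2)$ be the set of rows $i$ for which there are $j_1\ne j_2$ such that, for $a=1,2$, the match $(i,j_a)$ belongs to an optimal alignment of $Z_B$ and $Y_{J_a}$.

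Call a quadruple of intervals $(J_1,J_2,J_1',J_2')$ \emph{separated} if all four are admissible and $J_1\cup J_2$ is disjoint from $J_1'\cup J_2'$. In that case the words $Y_{J_1\cup J_2}$ and $Y'_{J_1'\cup J_2'}$ are independent of each other and of all the row variables. In the next two lemmas we fix a separated quadruple and abbreviate
\[
P=P(B,J_1),\qquad F=F(B,J_1),\qquad D=D(B,J_1,J_2).
\]
The sets $P',F',D'$ are defined in the same way from $\omega'$, $J_1'$ and $J_2'$.

\begin{lemma}\label{lem:overlap}
We have $|P\cap P'|\prec b/m$, $\;|D\cap P'|\prec bm^{-3/2}$ and $|D'\cap P|\prec bm^{-3/2}$.
\end{lemma}

\begin{proof}
Let $S\subset B$ be a random set such that $(S,Z'_B)$ is independent of $Y'_{J_1'}$, and let $\lambda\ge\sqrt m$. We claim that
\begin{equation}\label{eq:thinning}
|S|\prec\lambda\quad\Longrightarrow\quad|S\cap P'|\prec\lambda/\sqrt m.
\end{equation}
Apply Lemma~\ref{lem:count} to $W=Y'_{J_1'}$ and $C_j^d=\{Z_i':i\in S,\ (i,j)\in\Gamma_d'\}$, where $\Gamma'_d$ refers to $B\times J_1'$. The required inclusion is \eqref{eq:stable}. By Lemma~\ref{lem:thin}, $\sum_j|C_j^d|\prec\lambda\sqrt m$. Finally, an optimal alignment matches the rows of $S\cap P'$ to distinct columns $j$, each with $Y_j'\in C_j^0$. This proves \eqref{eq:thinning}.

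Taking $S=B$ gives $|P'|\prec b/\sqrt m$, and by symmetry $|P|\prec b/\sqrt m$. Taking $S=P$ then gives the first assertion.

Next apply Lemma~\ref{lem:count} to $W=Z_B$. For a row $i$ and for $a=1,2$, collect the columns $j\in J_a$ such that $(i,j)$ belongs to the set $\Gamma_d$ of $B\times J_a$. Let $C_i^d$ consist of the letters which occur in two distinct columns of the union of these two collections. Lemmas~\ref{lem:repeat} and~\ref{lem:thin} give $\max_i|C_i^d|\prec1$. Every $i\in D$ satisfies $Z_i\in C_i^0$, so $|D|\prec b/m$. The second assertion is now \eqref{eq:thinning} with $S=D$, and the third follows by symmetry.
\end{proof}

We now come to the cancellation. It is obtained by changing the two letters of a forced match at the same time.

\begin{lemma}\label{lem:cancel}
With the maximum taken over all intervals $I\subset B$,
\[
\max_I\sum_{i\in I\cap F\cap F'}\xi_i\prec bm^{-3/2}.
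\]
\end{lemma}

\begin{proof}
Fix $I$ and $0<\epsilon<1/4$, and put $f=m^{-1/2+\epsilon}$. Here $L$ and $\Gamma_2$ refer to $B\times J_1$. Let $\mathcal G$ be the event that $\Gamma_2$ has at most $fm/2$ points in each row and each column, and let $\beta=\bbP(\mathcal G^c)$. By Lemma~\ref{lem:thin}, $\mathcal G$ holds w.o.p.

Let $(i,j)$ be a forced match. Call a letter $c$ \emph{safe} for it if
\[
c\notin\{Y_{j^*}:j^*\in J_1,\ (i,j^*)\in\Gamma_2\}\cup\{Z_{i^*}:i^*\in B,\ (i^*,j)\in\Gamma_2\}.
\]
On $\mathcal G$ there are at least $(1-f)m$ safe letters.

Replacing both $Z_i$ and $Y_j$ by a safe letter $c$ does not change the family of optimal alignments. Indeed, the old optimal alignments all contain $(i,j)$, so they remain alignments. Suppose that an alignment of the new words has length at least $L$ and is not an alignment of the old words. It must contain a match $(i,j^*)$ with $j^*\ne j$, or a match $(i^*,j)$ with $i^*\ne i$. Removing its at most two matches in row $i$ or column $j$ leaves an old alignment of length at least $L-2$. Each remaining match is before or after that point in both coordinates. So the point belongs to the old $\Gamma_2$, contradicting the safety of $c$.

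Consider configurations $(Z_B,Z_B',K\cap B,Y_{J_1},Y'_{J_1'})$. Put $O=I\cap F\cap F'$ and
\[
\pi(r,s)=\bbP\bigl(|O\cap K|=r,\ |O\setminus K|=s\bigr).
\]
Take a configuration in $\mathcal G$ with counts $(r,s)$, a row $i\in O\cap K$, and a letter $c$ safe for its forced match $(i,j)$. Replace $Z_i$ and $Y_j$ by $c$, remove $i$ from $K$, and leave the primed words alone. The set $O$ is unchanged, so the new counts are $(r-1,s+1)$.

Given $Z_i'$, the outcome $\{i\in K\}$ has probability $\rho$, and the outcome $\{i\notin K,\,Z_i=c\}$ has probability $(1-\rho)/m$. The word $Y_{J_1}$ is uniform and independent of the rest of the configuration. So the operation multiplies the probability of the configuration by $(1-\rho)/(\rho m)$. Moreover, the new configuration and the row $i$ determine the old configuration: $j$ is the column of the forced match in row $i$, and both old letters were equal to $Z_i'$. Summing over all choices, we obtain
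\begin{equation}\label{eq:switch}
(1-f)\frac r\rho\bigl(\pi(r,s)-\beta\bigr)\le\frac{s+1}{1-\rho}\,\pi(r-1,s+1).
\end{equation}

Suppose that
\begin{equation}\label{eq:unbalanced}
(1-2f)\frac r\rho-\frac s{1-\rho}\ge\frac m\rho+\frac m{1-\rho}.
\end{equation}
Then $r\ge m$, and $(s+a+1)/(1-\rho)\le(1-2f)(r-a)/\rho$ for $0\le a<m$. For these $a$, \eqref{eq:switch} gives
\[
\pi(r-a,s+a)\le(1-f)\,\pi(r-a-1,s+a+1)+\beta.
\]
Iterating, $\pi(r,s)\le(1-f)^m+m\beta$. There are polynomially many choices of $r$, $s$ and $I$. So, w.o.p., the counts violate \eqref{eq:unbalanced} for every $I$, and then
\[
\sum_{i\in O}\xi_i=\frac r\rho-\frac s{1-\rho}\le4f\,|P\cap P'|+2m^3.
\]
Lemma~\ref{lem:overlap} completes the proof, since $m^3\le bm^{-3/2}$ and $\epsilon$ is arbitrarily small.
\end{proof}

\subsection{Words of length tending to infinity}\label{sec:long}

From now on $\epsilon$ is fixed, $m$ is fixed and large in terms of $\Lambda$ and $\epsilon$, and $n\to\infty$ with $k=k_n$.

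We use the averaging device of Benjamini, Kalai and Schramm \cite{BKS}. Put $M=\lfloor n^{1/4}\rfloor$. For $\tau\in\{1,\dots,M\}^2$, let $L_\tau$ be the optimal length in the rectangle
\[
R_\tau=(\tau_1,\tau_1+k]\times(\tau_2,\tau_2+n].
\]
Let $P_\tau$ be its set of pivotal rows and columns, and $F_\tau$ the set of rows of its forced matches. Let $\bar L$ be the average of the $L_\tau$. Since $|\bar L-L(k,n)|\le2M=o(\sqrt n)$, it suffices to bound $\Var\bar L$. The next lemma is an instance of the usual interpolation formula for the variance; see \cite{Chatterjee} or \cite[Section 2]{DH}.

\begin{lemma}\label{lem:interp}
We have
\[
\Var\bar L\le\frac1{M^4}\sum_{\tau,\tau'}\E\sum_{v\in P_\tau\cap P'_{\tau'}}\xi_v+\frac{k+n}{m^2}.
\]
\end{lemma}

\begin{proof}
Temporarily replace $\rho$ by $t\in(0,1)$, both in the coupling and in \eqref{eq:xi}. By the Hoeffding decomposition, $\Phi(t)=\E[\bar L(\omega)\bar L(\omega')]$ is a polynomial with non-negative coefficients. Differentiating the law of $K$ gives
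\[
\Phi'(t)=\sum_v\E[\xi_v\bar L(\omega)\bar L(\omega')].
\]
Now $L_\tau$ is the sum of $\bm 1_{v\in P_\tau}$ and a function which does not depend on the letter at $v$. Once that letter is hidden in either one of the two copies, all the remaining letters are independent of $\xi_v$. Hence
\[
\E[\xi_vL_\tau L'_{\tau'}]=\E\bigl[\xi_v\bm 1_{v\in P_\tau\cap P'_{\tau'}}\bigr].
\]
In particular $\Phi'(t)\le(k+n)/t$, so $\Phi'(1)\le k+n$. Since $\Phi'$ is non-negative and non-decreasing,
\[
\Var\bar L=\Phi(1)-\Phi(0)\le\Phi'(\rho)+(1-\rho)\Phi'(1).\qedhere
\]
\end{proof}

We estimate the contribution of the rows. The columns are treated by exchanging the two words. Let $B_u=(ub,(u+1)b]$, and consider only the blocks contained in $(M,k]$. They cover all but $o(n)$ rows of every $R_\tau$.

Order the possible steps from row $i-1$ to row $i$ by the sum of the column indices of their endpoints. Given two paths across $R_\tau$, taking the lower step in each row produces a path, and so does taking the higher step. The sum of the two scores is preserved. Therefore $R_\tau$ has a lowest optimal path $\sigma_{\tau,1}$ and a highest optimal path $\sigma_{\tau,2}$.

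Put $J_{\tau,a}(u)=(x,y]$, where $x$ and $y$ are the columns at which $\sigma_{\tau,a}$ first reaches rows $ub$ and $(u+1)b$. The portion of the path between these two points is optimal for $B_u\times J_{\tau,a}(u)$.

\begin{lemma}\label{lem:local}
Write $B=B_u$ and $J_a=J_{\tau,a}(u)$. Then
\[
B\cap P_\tau\subset P(B,J_1),\qquad B\cap(P_\tau\setminus F_\tau)\subset D(B,J_1,J_2),
\]
and $B\cap F_\tau=I\cap F(B,J_1)$ for some, possibly empty, interval $I$.
\end{lemma}

\begin{proof}
Every optimal path of $B\times J_1$ can be substituted into $\sigma_{\tau,1}$ to give an optimal path of $R_\tau$. This gives the first inclusion, and also $B\cap F_\tau\subset F(B,J_1)$. If the two extreme paths use the same match in a row, then so does every optimal path. This gives the second inclusion.

Finally, suppose that $B\cap F_\tau$ is non-empty, and let $I$ be the smallest interval containing it. Take any optimal path of $R_\tau$. Its portion between the forced matches at the two ends of $I$ can be substituted into $\sigma_{\tau,1}$, and the result restricts to an optimal path of $B\times J_1$. That portion therefore contains every forced match of $B\times J_1$ whose row is in $I$. Hence $I\cap F(B,J_1)\subset F_\tau$.
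\end{proof}

The intervals $J_{\tau,a}(u)$ are random, while Section~\ref{sec:block} deals with deterministic intervals. The next lemma bridges this difference. Call a sequence of intervals $(x_r,y_r]$ \emph{ordered} if $x_1\le y_1\le x_2\le y_2\le\cdots$. All indices below lie in $[0,3\Lambda n]$.

\begin{lemma}\label{lem:select}
For each $u$ and each quadruple $\bm J$ of intervals, let $E(u,\bm J)$ be an event of probability at most $m^{-440}$. Assume that it depends only on the variables attached to the rows of $B_u$ and to the columns of $\bm J$. Let $Q$ be the largest $s$ for which some events $E(u_1,\bm J_1),\dots,E(u_s,\bm J_s)$ all occur, with $u_1<\dots<u_s$ and each of the four sequences of intervals ordered. Then $b\,\E Q\le m^{-3}n+o(n)$.
\end{lemma}

\begin{proof}
Take $s=\lceil nm^{-12}\rceil$ and $n^*=\lceil3\Lambda n\rceil+1$. For large $m$, the number of choices of blocks and intervals is at most
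\[
\binom{n^*}s\binom{n^*+2s}{2s}^4\le(C_\Lambda m^{12})^{9s}\le m^{109s}.
\]
Finner's inequality \cite{Finner} states that if each of a family of independent variables is used by at most $r$ of the events $E_1,\dots,E_s$, then $\bbP(\bigcap_a E_a)\le\prod_a\bbP(E_a)^{1/r}$. For each choice it applies with $r=4$, and gives the bound $m^{-110s}$. So $\bbP(Q\ge s)\le m^{-s}$, and $\E Q\le s+n^*m^{-s}$.
\end{proof}

It remains to show that the four intervals attached to a block are usually separated. Admissibility follows from an argument of the type used in \cite{HM}.

\begin{lemma}\label{lem:slope}
Uniformly in $\tau$ and $a$, the expected number of $u$ for which $J_{\tau,a}(u)$ is not admissible is at most $m^{-2}n/b+o(n)$.
\end{lemma}

\begin{proof}
Put $t_*=1/q$, $t_u=|J_{\tau,a}(u)|/b$ and
\[
\psi(t)=G(t_*)+G'_+(t_*)(t-t_*)-G(t).
\]
This function is convex and non-negative, and it vanishes at $t_*$. By \eqref{eq:G}, it is at least $c_\Lambda/\sqrt m$ at $t_*/2$ and at $2t_*$, with $c_\Lambda>0$. The same bound therefore holds outside $[1/(2\Lambda),2\Lambda]$.

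For any fixed $J$, we have $\E L(B_u,J)\le bG(|J|/b)\le b$. So \eqref{eq:conc} gives
\[
\bbP\bigl(L(B_u,J)>bG(|J|/b)+bm^{-3}\bigr)\le2e^{-m^3/8}.
\]
Apply Lemma~\ref{lem:select} to these events, with $J$ the first interval of the quadruple. Since a block contributes at most $b$ matches,
\[
\E L_\tau\le b\,\E\sum_uG(t_u)+(k+n)m^{-3}+o(n).
\]
Next, $\sum_ub=k-o(n)$, $\;b\sum_ut_u\le n=t_*k+o(n)$ and $G'_+\ge0$. Therefore
\[
b\sum_uG(t_u)\le kG(t_*)-b\sum_u\psi(t_u)+o(n).
\]
As $\E L_\tau=kG(t_*)+o(n)$, we get $b\,\E\sum_u\psi(t_u)\le(k+n)m^{-3}+o(n)$. The expected number in question is thus at most $C_\Lambda m^{-5/2}n/b+o(n)$.
\end{proof}

Disjointness follows from hypercontractivity, as in \cite{BKS,Chatterjee}. We use the following consequence of the general hypercontractivity theorem \cite[Chapter 10]{OD}. Since $\rho<1$, there is $\kappa=\kappa(m)\in(1,2)$, independent of the number of letters, such that every real function $H$ of finitely many letters satisfies
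\begin{equation}\label{eq:hyper}
\E[H(\omega)H(\omega')]\le(\E|H|^\kappa)^{2/\kappa}.
\end{equation}
Write $\bm J_{\tau,\tau'}(u)=(J_{\tau,1}(u),J_{\tau,2}(u),J'_{\tau',1}(u),J'_{\tau',2}(u))$.

\begin{lemma}\label{lem:apart}
Uniformly in $u$, as $n\to\infty$,
\[
\frac1{M^4}\sum_{\tau,\tau'}\bbP\bigl(\bm J_{\tau,\tau'}(u)\text{ has four admissible intervals but is not separated}\bigr)\to0.
\]
\end{lemma}

\begin{proof}
Let $V_\tau=J_{\tau,1}(u)\cup J_{\tau,2}(u)$ if both intervals are admissible, and $V_\tau=\emptyset$ otherwise. Put $H_j=M^{-2}\sum_\tau\bm 1_{j\in V_\tau}$. Then $0\le H_j\le1$ and $\sum_jH_j\le4\Lambda b$. For fixed $\tau_1$, the law of $V_\tau-\tau_2$ does not depend on $\tau_2$. Consequently $\sum_{\tau_2}\bbP(j\in V_\tau)\le4\Lambda b$, and $\E H_j\le4\Lambda b/M$. By \eqref{eq:hyper}, the average in the lemma is at most
\[
\sum_j\E[H_j(\omega)H_j(\omega')]\le\sum_j(\E H_j)^{2/\kappa}\le4\Lambda b\Bigl(\frac{4\Lambda b}M\Bigr)^{2/\kappa-1},
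\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
For a separated quadruple $\bm J$ and $B=B_u$, let $E(u,\bm J)$ be the event that at least one of
\[
\max_I\sum_{i\in I\cap F\cap F'}\xi_i,\qquad|D\cap P'|,\qquad|D'\cap P|
\]
exceeds $bm^{-3/2+\epsilon/2}$. For other quadruples, let $E(u,\bm J)$ be empty. By Lemmas~\ref{lem:overlap} and~\ref{lem:cancel}, these events satisfy the hypotheses of Lemma~\ref{lem:select} when $m$ is large.

Fix $\tau,\tau'$. Since $\xi_i\le2$, the contribution of $B_u$ to the sum in Lemma~\ref{lem:interp} is at most
\[
\sum_{i\in B_u\cap F_\tau\cap F'_{\tau'}}\xi_i
+2\bigl|B_u\cap(P_\tau\setminus F_\tau)\cap P'_{\tau'}\bigr|
+2\bigl|B_u\cap P_\tau\cap(P'_{\tau'}\setminus F'_{\tau'})\bigr|.
\]
Suppose that $\bm J_{\tau,\tau'}(u)$ is separated and $E(u,\bm J_{\tau,\tau'}(u))$ does not occur. Lemma~\ref{lem:local}, applied to both copies, then bounds this expression by $5bm^{-3/2+\epsilon/2}$.

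Any other block contributes at most $2b$. By Lemmas~\ref{lem:select}, \ref{lem:slope} and~\ref{lem:apart}, the expected number of these other blocks, averaged over $\tau$ and $\tau'$, is at most $(m^{-3}+4m^{-2})n/b+o(n)$. The rows outside the blocks contribute at most $o(n)$. Adding the corresponding estimate for the columns, Lemma~\ref{lem:interp} gives
\[
\limsup_{n\to\infty}\frac{\Var\bar L}n\le C_\Lambda\bigl(m^{-3/2+\epsilon/2}+m^{-2}\bigr).
\]
The right-hand side is at most $m^{-3/2+\epsilon}$ for large $m$.
\end{proof}

\section{Estimation of the Mean}\label{sec:mean}

We prove Lemma~\ref{lem:mean} by the strategy of \cite{KLM}: small rectangles are compared with random permutations, and large ones are cut into small ones. Let $\lambda(h)$ be the expected length of the longest increasing subsequences of a uniform permutation of size $h$. By \cite{LS,VK}, $\lambda(h)/\sqrt h\to2$.

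It suffices to show that $\mu(r,s)/t\to2$ along any sequence with $m\to\infty$, $t:=\sqrt{rs/m}\to\infty$ and $m^{-1/2}\le r/s\le m^{1/2}$. Tile the quadrant by rectangles with $a=\lceil r/t\rceil$ rows and $a'=\lceil s/t\rceil$ columns. Both numbers lie in $[m^{1/4},m^{3/4}+1]$, and $aa'/m\to1$.

Fix positive integers $u,v$, and let $\nu$ be the number of matches in a rectangle of $u\times v$ tiles. The match indicators are pairwise independent, so $\Var\nu\le\E\nu\to uv$. The probability that two matches share a row or a column is $O(aa'(a+a')/m^2)=o(1)$. On the complementary event, and given $\nu$, the matches form a uniform permutation pattern, because the rows are exchangeable. Hence
\[
\mu(ua,va')=\E\lambda(\nu)+o(1).
\]
Also $\E|\sqrt\nu-\sqrt{\E\nu}|\le1$. So for each $0<\eta<1$ there is $c=c(\eta)$ such that, for any fixed $u,v$, eventually
\begin{equation}\label{eq:small}
(2-\eta)\sqrt{uv}-c\le\mu(ua,va')\le(2+\eta)\sqrt{uv}+c.
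\end{equation}

Let $\Delta$ be a large fixed integer. Placing $(1-o(1))t/\Delta$ rectangles of $\Delta\times\Delta$ tiles along the diagonal gives
\[
\liminf\mu(r,s)/t\ge2-\eta-c/\Delta.
\]

For the upper bound, put $h=\lceil2\lceil t\rceil/\Delta\rceil$. Every alignment lies in a monotone chain of $h\Delta$ side-adjacent tiles starting at the corner. Cut the chain into $h$ pieces of $\Delta$ tiles. The bounding rectangle of a piece has $u\times v$ tiles, with $u+v=\Delta+1$. There are at most $(2\Delta)^h$ possibilities for the union $R$ of these rectangles. For each of them, \eqref{eq:small} eventually gives
\[
\E L_R\le h\bigl((1+\eta/2)(\Delta+1)+c\bigr)\le(2+2\eta)t,
\]
provided $\Delta$ is large. By \eqref{eq:conc},
\[
\bbP\bigl(L_R\ge(2+3\eta)t+x\bigr)\le2e^{-c'(t+x)},\qquad x\ge0,
\]
where $c'>0$ depends only on $\eta$. For large $\Delta$ we eventually have $(2\Delta)^h\le e^{c't/2}$. A union bound and integration in $x$ give $\mu(r,s)\le(2+3\eta)t+o(1)$. Letting $\Delta\to\infty$ and then $\eta\to0$ proves the lemma. \qed

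\section{Concluding Remarks}

\begin{itemize}
\item The bounds \eqref{eq:between} hold for every $m\ge2$. Greedy matching gives $G(m)=1$, while $G(q)\le q$. Hence $G'_+(q)\ge p/m$, and
\[
\liminf_{n\to\infty}\frac{\Var LC_n}n\ge\frac{(1-p)p^3}{m^2}.
\]
Together with Theorem~\ref{thm:main} and \eqref{eq:easy}, this shows that for each $0<p<1$ both limits in \eqref{eq:main} lie between $c(p)/m$ and $C(p)/m$ for all $m\ge2$, with $c(p)>0$.

\item It is remarked in \cite{HL} that the constant obtained there tends to zero with $p$. For large alphabets, much of this decay is unavoidable. For any fixed $\delta>0$ and $p_0<1$, both limits in \eqref{eq:main} are $(1+o(1))p/m$ throughout the range $m^{-1/2+\delta}\le p\le p_0$.

\item Some restriction on $p$ near $1$ is necessary. If $1-p<1/m$, greedy matching shows that $LC_n=n-N$ outside an event of exponentially small probability. In that case $\Var LC_n/n\to p(1-p)$.

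\item In all our results $n$ tends to infinity before $m$ does. We prove no lower bound for $p=0$, and we do not claim that the exponent $3/2$ in Theorem~\ref{thm:unif} is optimal.
\end{itemize}

\end{document}
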